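# Limites exactes de la synthèse H∞ décentralisée pour des descripteurs T-S à interconnexions bornées en norme

Claude

*Autonomous unpublished manuscript*

# Sharp limits of decentralized H∞ design for Takagi-Sugeno descriptors with norm-bounded interconnections

**Résumé :**

On étudie des descripteurs T-S non singuliers, issus d'un catalogue fini et couplés par de nombreuses liaisons faibles, variables dans le temps, dont seules des bornes en norme sont connues. Aucun retour d'état décentralisé à gains séquencés ne tolère un couplage supérieur à $\sqrt2+o(1)$ fois celui que donne la synthèse $H_\infty$ locale à appartenances figées. Cette constante est optimale. Pour des appartenances à dérivées bornées, la meilleure marge d'un grand réseau à poids égaux, formé de copies d'une boucle fermée à différentes échelles de temps, est l'inverse d'un gain crête-moyenne.

**Mots-clés :**

Descripteurs T-S, Marge de couplage, Petit gain, Conservatisme, Constante de Grothendieck.

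**Abstract:**

We consider nonsingular Takagi-Sugeno descriptors, drawn from a finite catalogue and coupled by many weak time-varying links of which only norm bounds are known. No decentralized gain-scheduled state feedback tolerates more than $\sqrt2+o(1)$ times the coupling given by local $H_\infty$ design with frozen memberships. The constant $\sqrt2$ is optimal, and linear subsystems approach it on every strongly connected graph. For memberships with bounded derivatives, the best margin of large, equally weighted networks of time-scaled copies of one closed loop is the inverse of its peak-to-mean gain. With variable inertia, the $H_\infty$ criterion can then lose an unbounded factor.

## 1 Introduction

Takagi-Sugeno (T-S) models [1] reduce many nonlinear control problems to Linear Matrix Inequalities (LMI). These conditions are only sufficient, and much work has gone into relaxing them, notably through descriptor forms [2] and through non-quadratic Lyapunov functions with non-PDC (Parallel Distributed Compensation) laws [3]. For $n$ interconnected descriptors, Jabri, Guelton, Manamanni and Abdelkrim [4] treat the interconnection signal as a disturbance and minimize its $H_\infty$ gain to the local state. Their conditions are written for pairs of subsystems, each pair receiving the weight $1/(n-1)$. Combined with a small-gain condition, such a design guarantees stability up to a certain link size. We ask how much larger that size could be with any other Lyapunov function, criterion or choice of local gains.

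Scaled small-gain conditions are necessary for linear plants when the perturbations are time-varying and have memory [5][6]. The links of [4], however, are real and memoryless. Stability radii for constant complex couplings are computed in [7][8], and time-varying couplings are treated by scaled Riccati equations in [9]. For a real time-varying gain, Megretski [10] refuted a matrix statement that would have made the small-gain test tight up to an order-independent constant. The factor $\pi/2$ of Ben-Tal and Nemirovski [11] compares an LMI with quadratic stability, not with stability itself. Peng and Liu [12] formalize the best certificate obtainable from limited information about a network. To our knowledge, no sharp dimension-free comparison with the true optimal margin is available for the present problem.

In this paper, the links are known only through their norms, and the laws are linear in the local state. For many weak links and a finite catalogue of models, the possible improvement over the frozen $H_\infty$ design is at most $\sqrt2+o(1)$ (Theorem 1), and this constant is optimal (Theorem 2). The frozen design is achievable for linear subsystems and in the limit of slow memberships. Theorem 3 treats an arbitrary finite bound on the membership derivatives. The problem is defined first, the theorems follow, and two examples close the paper.

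## 2 Definition of the coupling margin problem

Consider $n\ge2$ T-S descriptors $S_i$:

$$E_i^v\dot x_i=A_i^hx_i+B_i^hu_i+\varphi_i,\qquad \varphi_i=\sum_{\alpha\ne i}F_{i\alpha}(t)x_\alpha .\tag{1}$$

Here $E_i^v=\sum_jv_i^jE_i^j$, $A_i^h=\sum_kh_i^kA_i^k$ and $B_i^h=\sum_kh_i^kB_i^k$. The memberships $\mu_i=(v_i,h_i)$ lie in a product of two simplices, on which $E_i^v$ is assumed invertible. Given $0<\nu<\infty$, they are *admissible* if they are absolutely continuous with $\dot v_i^j,\dot h_i^k\ge-\nu$. As in LMI analysis, they are otherwise arbitrary.

The control laws are

$$u_i=K_i(\mu_i)x_i,\tag{2}$$

with $K_i$ any continuous function. This includes the non-PDC form. The gains have no prescribed bound, and identical subsystems may use different laws.

The links are real, measurable, and satisfy

$$\|F_{i\alpha}(t)\|\le\gamma c_{i\alpha},\tag{3}$$

where $C=(c_{i\alpha})$ is nonnegative and irreducible, with zero diagonal. *Equal weights* means $c_{i\alpha}=1/(n-1)$ for $\alpha\neq i$. A fuzzy link satisfies (3) if its vertices do. Conversely, the destabilizing links constructed below are smooth and bounded, so they have a T-S form with additional rules. The controllers do not measure the premises of those rules.

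The *margin* of a set of laws is the supremum of the $\gamma$ for which all solutions tend to zero, for all admissible memberships and all links (3). It is zero if there is no such $\gamma$. Let $\gamma^*$ be the supremum of the margin over all laws (2).

The criterion of [4], from zero initial state, is

$$\int_0^{t}|x_i|^2\le\rho_i^2\int_0^{t}|\varphi_i|^2 .\tag{4}$$

Let $\rho_i^\nu$ be the infimum of the levels for which some law (2) gives uniform exponential stability and (4), for all inputs and admissible memberships. No LMI certifying this property can go below $\rho_i^\nu$. The *frozen level* is

$$\rho_i^0=\sup_{\mu}\ \inf_{K\text{ stabilizing}}\big\|(sE_i^v-A_i^h-B_i^hK)^{-1}\big\|_\infty ,\tag{5}$$

and we assume $0<\rho_i^0<\infty$. For $\nu\ge0$, put

$$\gamma_H^\nu=1/\operatorname{spr}\big(C\operatorname{diag}(\rho_1^\nu,\dots,\rho_n^\nu)\big),\tag{6}$$

with $\gamma_H^\nu=0$ if a level is infinite. If $\gamma<\gamma_H^\nu$, the small-gain argument applied to (3) and (4) gives $x_i,\dot x_i\in L_2$. Hence $\gamma^*\ge\gamma_H^\nu$.

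For linear subsystems, $\gamma_H^\nu=\gamma_H^0$. In general, $\gamma_H^\nu\uparrow\gamma_H^0$ as $\nu\downarrow0$, by the following classical slow-variation argument (compare [13]). By the bounded real lemma, a frozen plant admits a stabilizing gain of level below $\rho$ if and only if

$$\operatorname{He}\big(E^{-1}(AX+BY)\big)+X^2+\rho^{-2}E^{-1}E^{-T}\prec0,\qquad X\succ0\tag{7}$$

is feasible. This condition is convex in $(X,Y)$ and open in $\mu$. For $\rho>\rho_i^0$, a partition of unity therefore gives smooth solutions $X(\mu),Y(\mu)$. Since $\dot X=O(\nu)$, the law $u=YX^{-1}x$ and the function $x^TX^{-1}x$ prove (4) and exponential stability for small $\nu$.

Finally, for positive numbers $\kappa_\alpha$, let $\Lambda$ and $a>0$ be the Perron eigenvalue and eigenvector of $C\operatorname{diag}(\kappa_\alpha)$. The *shares* of the links are

$$p_{i\alpha}=\frac{c_{i\alpha}\kappa_\alpha a_\alpha}{\Lambda a_i},\qquad \sum_\alpha p_{i\alpha}=1.\tag{8}$$

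Unless stated otherwise, $\kappa_\alpha=\rho_\alpha^0$. For equal weights, $a_i$ is proportional to $1/((n-1)\Lambda+\rho_i^0)$, and $\Lambda$ lies between the extreme levels. Thus $\max p_{i\alpha}=O(1/n)$ for a fixed finite catalogue of models.

**Notations:**

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an operator or $L_2$ norm, and $\langle\cdot,\cdot\rangle$ for the $L_2$ product. Also, $\operatorname{av}$ is the mean over a period, $\operatorname{spr}$ is the spectral radius, $\operatorname{He}M=M+M^T$ and $\mathrm j^2=-1$.

## 3 Limits of decentralized H∞ synthesis

The first result bounds the margin of all laws (2) at once.

**Theorem 1:**
Let $\mathcal P$ be a finite catalogue of descriptors satisfying the assumptions of Section 2, and let $\varepsilon>0$. There is $\delta>0$ with the following property. For every $\nu>0$ and every network of $n\ge2$ subsystems from $\mathcal P$ with $\max p_{i\alpha}\le\delta/\ln n$,

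$$\gamma_H^\nu\le\gamma^*\le(\sqrt2+\varepsilon)\,\gamma_H^0 .\tag{9}$$

In particular, (9) holds for equal weights and all large $n$.

The proof uses three lemmas. The first rests on Krivine's theorem that the real Grothendieck constant of order two is $\sqrt2$ [14]. It states that, for any real matrix $(M_{kl})$ and any angles,

$$\sum_{k,l}M_{kl}\cos(\theta_k-\theta'_l)\le\sqrt2\max_{f_k,g_l=\pm1}\sum_{k,l}M_{kl}f_kg_l .\tag{10}$$

**Lemma 1:**
Let $G$ be a stable real rational matrix, $\omega>0$ and $d\ge1$. There is a real vector trigonometric polynomial $w$ of degree at most $d$, with $|w|\le1$, such that the periodic response $y(\omega t)$ to $w(\omega t)$ satisfies

$$\operatorname{av}|y|\ge\frac{d}{d+1}\,\frac{\|G(\mathrm j\omega)\|}{\sqrt2}.$$

***Proof:***
Take unit vectors $\xi=\xi_1+\mathrm j\xi_2$ and $\zeta=\zeta_1+\mathrm j\zeta_2$ with $|\zeta^*G(\mathrm j\omega)\xi|=\|G(\mathrm j\omega)\|$. Change their phases so that $\xi^T\xi$ and $\zeta^T\zeta$ are real. Then $\xi_1\perp\xi_2$ and $\zeta_1\perp\zeta_2$.

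For a scalar $2\pi$-periodic function $g$, put

$$(T_\xi g)(\theta)=\xi_1g(\theta)+\xi_2g(\theta+\pi/2).$$

By orthogonality, $|g|\le1$ implies $|T_\xi g|\le1$, and likewise for $T_\zeta$.

Let $\mathcal F$ be convolution with the Fejér kernel of degree $d$, and let $\mathcal G$ multiply the $l$-th Fourier coefficient by $G(\mathrm jl\omega)$. The scalar operator $T_\zeta^*\mathcal G\mathcal FT_\xi$ is convolution with a real trigonometric polynomial $M$, and

$$\hat M(1)=\tfrac d{d+1}\,\zeta^*G(\mathrm j\omega)\xi .$$

For $\psi=\arg\hat M(1)$, the double mean of $M(\theta-\theta')\cos(\theta-\theta'+\psi)$ equals $|\hat M(1)|$. Applying (10) to Riemann sums gives

$$\sup_{|f|,|g|\le1}\operatorname{av}\big[(T_\zeta f)^T\,\mathcal G\mathcal FT_\xi g\big]\ge|\hat M(1)|/\sqrt2 ,$$

where $f$ and $g$ are real. The form has finite rank, so the supremum is attained by weak-* compactness. Take $w=\mathcal FT_\xi g$. ∎

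The next lemma shows that the controllers cannot escape by giving every subsystem a different resonance frequency.

**Lemma 2:**
Let $(E,A,B)$ be stabilizable with $E$ invertible, and put $G_K=(sE-A-BK)^{-1}$. Let $0<\rho<\rho^*=\inf_K\|G_K\|_\infty$, the infimum being over stabilizing gains. There is a finite set $\Omega\subset(0,\infty)$ such that every stabilizing $K$ satisfies $\max_{\omega\in\Omega}\|G_K(\mathrm j\omega)\|\ge\rho$.

***Proof:***
Suppose not, and enumerate the positive rationals. For each $m$ there is a stabilizing $K_m$ such that $G_m=G_{K_m}$ has norm below $\rho$ at the first $m$ of these frequencies.

Write $G_m=N_m/D_m$ using the adjugate and the determinant. Scale each pair so that its coefficient vector has norm one. The degrees are bounded, so a subsequence converges to a pair $(N,D)\ne0$. It satisfies $\|N(\mathrm j\omega)\|\le\rho|D(\mathrm j\omega)|$ for all real $\omega$, so $D\not\equiv0$. By Hurwitz's theorem, $D$ has no zero in the open right half-plane. Thus $G=N/D$ is proper and stable, with $\|G\|_\infty\le\rho$.

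The columns of $(sE-A)G_m-I$ lie in the range of $B$, and this property passes to $G$. With $B^+$ the pseudo-inverse and $\tau>0$, define

$$\tilde G=G_1+\frac{G-G_1}{(1+\tau s)^2},\qquad Q=B^+(sE-A-BK_1)\frac{G-G_1}{(1+\tau s)^2}.$$

Then $Q$ is stable and strictly proper, and $(sE-A-BK_1)\tilde G=I+BQ$. So the control $u=K_1x+Q\varphi$ gives $x=\tilde G\varphi$. Moreover,

$$\|\tilde G\|_\infty\le\rho+\big\|(1-(1+\tau s)^{-2})G_1\big\|_\infty .$$

The last term vanishes as $\tau\to0$, because $G_1$ is strictly proper. Fix $\tau$ and $\rho'$ with $\|\tilde G\|_\infty<\rho'<\rho^*$.

It remains to return to a static gain, as is classical [15]. Realize $Q$ by $(A_Q,B_Q,C_Q)$ with $A_Q$ Hurwitz. Let $(\mathcal A,\mathcal B,\mathcal C)$ be the resulting stable cascade, with $\mathcal C=[I\ \ 0]$. The bounded real lemma gives $\mathcal X\succ0$ such that

$$\operatorname{He}(\mathcal A\mathcal X)+\mathcal X\mathcal C^T\mathcal C\mathcal X+\rho'^{-2}\mathcal B\mathcal B^T\prec0 .$$

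The upper left block is (7) at level $\rho'$, with $X=\mathcal X_{11}$ and $Y=K_1X+C_Q\mathcal X_{21}$. This contradicts $\rho'<\rho^*$. ∎

The third lemma assembles local oscillations into a self-sustained motion of the network.

**Lemma 3:**
Given $R,L\ge1$ and $0<\eta<1$, there is $\delta>0$ with the following property. Fix the laws. Suppose that each isolated closed loop has, for some admissible memberships on $\mathbb R$, a response $y_\alpha(\omega_\alpha t)$ to an input $w_\alpha(\omega_\alpha t)$, where:

- $w_\alpha$ and $y_\alpha$ are continuous and $2\pi$-periodic, and $|w_\alpha|\le1$;
- $\kappa_\alpha=\operatorname{av}|y_\alpha|>0$, and $f_\alpha=|y_\alpha|/\kappa_\alpha$ is $L$-Lipschitz;
- the frequencies $\omega_\alpha>0$ take at most $R$ values.

Form $\Lambda$, $a$ and (8) from these $\kappa_\alpha$. If $\max p_{i\alpha}\le\delta/\ln n$, then the margin is at most $1/((1-\eta)\Lambda)$.

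***Proof:***
Draw independent uniform phases $\psi_\alpha$, and put

$$Z_{i,\omega}(\theta)=\sum_{\alpha:\ \omega_\alpha=\omega}p_{i\alpha}\big(f_\alpha(\theta+\psi_\alpha)-1\big).$$

The terms are independent and centered, with ranges of length at most $\pi Lp_{i\alpha}$. Also $\sum_\alpha p_{i\alpha}^2\le\delta/\ln n$. Hoeffding's inequality [16] gives

$$\Pr\big[Z_{i,\omega}(\theta)\le-\eta/(2R)\big]\le n^{-b/\delta},\qquad b=\frac{\eta^2}{2\pi^2L^2R^2}.$$

Apply this to every $i$, every $\omega$, and $m=\lceil2\pi LR/\eta\rceil$ equally spaced angles. For small $\delta$, the total failure probability is at most $Rm\,n^{1-b/\delta}\le Rm\,2^{1-b/\delta}<1$.

Fix phases with no failure. Each $Z_{i,\omega}$ is $L$-Lipschitz, so $Z_{i,\omega}\ge-\eta/R$ everywhere. Define

$$x_\alpha(t)=a_\alpha y_\alpha(\omega_\alpha t+\psi_\alpha),\qquad \varphi_\alpha(t)=a_\alpha w_\alpha(\omega_\alpha t+\psi_\alpha),$$

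and shift the memberships accordingly. Summing over the frequencies gives

$$\sum_\alpha c_{i\alpha}|x_\alpha(t)|\ge(1-\eta)\Lambda a_i\quad\text{for all }i,t.\tag{11}$$

Let $\gamma>1/((1-\eta)\Lambda)$. Put $z_\alpha=x_\alpha/\sqrt{|x_\alpha|^2+\tau^2}$ and $D_i=\sum_\alpha c_{i\alpha}z_\alpha^Tx_\alpha$. Since $z_\alpha^Tx_\alpha\ge|x_\alpha|-\tau$, inequality (11) gives $D_i\ge a_i/\gamma$ for small $\tau>0$. The links

$$F_{i\alpha}=c_{i\alpha}\,\varphi_iz_\alpha^T/D_i$$

then satisfy (3), and $\sum_\alpha F_{i\alpha}x_\alpha=\varphi_i$. So $x$ solves (1)–(2), and by (11) it does not tend to zero. ∎

***Proof of Theorem 1:***
Fix $0<\eta<1$, and choose $d$ with $d/(d+1)\ge1-\eta$. For each model, freeze the memberships at a point where the infimum in (5) exceeds $(1-\eta)\rho^0$. Apply Lemma 2 at that level. Let $R$ be the total number of frequencies obtained for $\mathcal P$. It depends neither on the network nor on the laws.

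Now take any laws (2). If one frozen closed loop is not asymptotically stable, the margin is zero. Otherwise, Lemmas 1 and 2 give each subsystem an oscillation at one of these frequencies. After reducing its input if necessary,

$$\operatorname{av}|y_\alpha|=\kappa_\alpha=(1-\eta)^2\rho_\alpha^0/\sqrt2 .$$

Every Fourier coefficient of $y_\alpha/\kappa_\alpha$ has norm at most one. Hence $f_\alpha$ is Lipschitz with constant $L=d(d+1)$, whatever the gains.

The $\kappa_\alpha$ are proportional to the $\rho_\alpha^0$, so the shares are unchanged. Lemma 3 bounds the margin by $\sqrt2(1-\eta)^{-3}\gamma_H^0$. A small $\eta$ gives (9). ∎

*Remark:* Lemma 2 gives no estimate of $R$. If subsystems with the same model use the same law, one frequency per model suffices. In that case $\delta$ is explicit and independent of the state dimensions.

We now show that $\sqrt2$ cannot be lowered. This requires stability against all time-varying links, including those that synchronize the subsystems.

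**Theorem 2:**
Let $q\ge2$ and $\varepsilon>0$. There are $q$ controllable single-input linear descriptors, with $E$ invertible and $\rho^0=1$, having the following property. Consider any network of these models, with any weights $C$. Suppose that, for each $i$, the subsystems with the same model as $S_i$ have total share $\sum p_{i\alpha}\le\sigma$. Then

$$\gamma^*\ge\frac{\sqrt2}{1+\sigma+\varepsilon}\,\gamma_H^0 .\tag{12}$$

In particular, taking $q=n$ distinct models gives $\sigma=0$ on every graph.

***Proof:***

*Step 1: ideal impulse responses.* Fix $0<\eta\le1/4$ with $8\sqrt2\,\eta\le\varepsilon$. Choose distinct primes $T_1,\dots,T_q$ with $\sin(\pi/T_k)/(\pi/T_k)\ge1-\eta/2$. Choose a multiple $M$ of their product with $2\sqrt2\max_kT_k/M\le\eta$.

Let $\delta_t$ be the unit mass at $t$, and let $\chi$ be the indicator of $[0,1]$. Put

$$P_k=\frac{\delta_0+2\delta_{T_k/4}-\delta_{T_k/2}}{2\sqrt2},\qquad R_k=\chi*\frac1M\sum_{j=0}^{M-1}\delta_{jT_k},\qquad g_k=P_k*R_k .\tag{13}$$

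The measure $P_k$ has total variation $\sqrt2$, and $R_k$ is a probability density. We have $|\hat P_k(\mathrm j\omega)|^2=(1+\sin^2(\omega T_k/4))/2\le1$. Evaluating at $\omega=2\pi/T_k$ gives

$$1-\eta/2\le\|\hat g_k\|_\infty\le1 .\tag{14}$$

The signs in $P_k$ are those of the CHSH inequality [17]. Write

$$2\sqrt2\,(P_k*f)(t)=\big[f(t)+f(t-\tfrac{T_k}4)\big]+\big[f(t-\tfrac{T_k}4)-f(t-\tfrac{T_k}2)\big].$$

For periodic real $f$ with $|f|\le U$, shift the second bracket by $T_k/4$ inside the mean. The identity $|r+r'|+|r-r'|=2\max(|r|,|r'|)$ then gives

$$\operatorname{av}|P_k*f|\le U/\sqrt2 .\tag{15}$$

*Step 2: distinct models see only each other's mean amplitude.* Let $k\ne l$, let $w$ be a scalar signal, and put $\bar w=R_l*w$. Suppose that $|w|\le W$ and $|\bar w|\le U$ on a sufficiently long window ending at $t$, whose length depends only on the kernels. We claim that

$$(R_k*|g_l*w|)(t)\le U/\sqrt2+\eta W.\tag{16}$$

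Since $T_l$ divides $M$, the density $R_k$ is an average of translates of

$$R'=\chi*\frac1{T_l}\sum_{j=0}^{T_l-1}\delta_{jT_k}.$$

It suffices to bound each value of $R'*|P_l*\bar w|$ that occurs. Such a value involves $\bar w$ on an interval of length at most $(T_k+1)T_l$.

By telescoping, $|\bar w(s)-\bar w(s-T_l)|\le2W/M$. On that interval, $\bar w$ is therefore within $2T_kW/M$ of a $T_l$-periodic function $f$ with $|f|\le U$. Replacing $\bar w$ by $f$ changes the value by at most $\eta W$.

By coprimality, the intervals $[jT_k,jT_k+1]$, $0\le j<T_l$, tile $\mathbb R/T_l\mathbb Z$. Hence $R'*|P_l*f|=\operatorname{av}|P_l*f|$, and (15) proves (16).

*Step 3: realization by descriptors.* The functions $e^{-t},e^{-2t},\dots$ span a dense subspace of $L_1(0,\infty)$. So $g_k$ is approximated in $L_1$ by some $c^Te^{A_0t}b$, with $A_0=-\operatorname{diag}(1,\dots,N)$.

Let $e_1$ be the first coordinate vector. Choose invertible matrices $V$ and $Z$ close to $e_1c^T$ and $be_1^T$ respectively. Put $E'=(VZ)^{-1}$ and $A'=Z^{-1}A_0V^{-1}$. Then $G'=(sE'-A')^{-1}$ has impulse response $Ve^{A_0t}Z$, which is as close as desired to $g_ke_1e_1^T$ in $L_1$.

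With $b'=Z^{-1}(1,\dots,1)^T$ and $\tau>0$, the $k$-th model is

$$E'\dot\xi=A'\xi+\tau b'\zeta+\varphi',\qquad \dot\zeta=\zeta+u+\varphi'',\qquad x=(\xi,\zeta).$$

It is controllable, because $A_0$ has distinct diagonal entries. Under the law $u=-(1+1/\tau)\zeta$, its impulse response $\mathcal K_k$ tends in $L_1$ to $\operatorname{diag}(Ve^{A_0t}Z,0)$ as $\tau\to0$.

Conversely, $G'\varphi'=\xi-\tau G'b'\zeta$ under any law. Every achievable level $\rho$ therefore satisfies $\|G'\|_\infty\le\rho(1+\tau\|G'b'\|_\infty)$. Thus $\rho^0$ can be made arbitrarily close to $\|\hat g_k\|_\infty$.

Multiplying $(E,A,B)$ by $\rho^0$ divides all closed-loop responses by $\rho^0$. By (14), $\sqrt2\,(\|\hat g_k\|_\infty^{-1}-1)<\eta$. Sufficiently fine approximations therefore give, after this normalization,

$$\rho^0=1,\qquad\int_0^\infty\|\mathcal K_k(t)-g_k(t)e_1e_1^T\|\,dt\le\eta .\tag{17}$$

*Step 4: stability.* Use the laws of Step 3. Put $\Gamma=\gamma/\gamma_H^0$, and assume

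$$\Gamma\big((1+\sigma)/\sqrt2+8\eta\big)<1 .\tag{18}$$

Take any solution, with all signals extended by zero for $t<0$. Let $w_i$ be the first component of $\varphi_i$, and let $k(i)$ be the model of $S_i$. For a finite $t_1$, put

$$W=\max_i\sup_{t\le t_1}\frac{|\varphi_i|}{a_i},\qquad U=\max_i\sup_{t\le t_1}\frac{|R_{k(i)}*w_i|}{a_i}.$$

By (3) and (8),

$$|\varphi_i|/a_i\le\Gamma\sum_\alpha p_{i\alpha}|x_\alpha|/a_\alpha .$$

By (17), $|x_\alpha|\le|g_{k(\alpha)}*w_\alpha|+\eta a_\alpha W$, apart from the decaying free response. Also $|g_{k(\alpha)}*w_\alpha|\le\sqrt2\,a_\alpha U$. These facts give the first inequality below. For the second, convolve with $R_{k(i)}$ and use (16) whenever $k(\alpha)\ne k(i)$:

$$W\le\Gamma(\sqrt2\,U+\eta W)+b_0,\qquad U\le\Gamma\Big(\frac{1+\sigma}{\sqrt2}\,U+2\eta W\Big)+b_0 .\tag{19}$$

Here $b_0$ bounds the contribution of the free responses and does not depend on $t_1$.

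Since $\Gamma<\sqrt2$ and $\eta\le1/4$, the first inequality gives $W\le4U+2b_0$. The second, with (18), then bounds $U$ and $W$ independently of $t_1$.

Now repeat the argument with upper limits as $t\to\infty$ in place of suprema. This is legitimate because the signals are bounded, the kernels are integrable, and (16) uses a finite window. It gives (19) with $b_0=0$, so both upper limits vanish. Hence $x\to0$, and (18) yields (12). ∎

**Corollary 1:**
For equal weights,

$$\sup_{\mathcal P}\ \limsup_{n\to\infty}\ \max_{S_1,\dots,S_n\in\mathcal P}\ \frac{\gamma^*}{\gamma_H^0}=\sqrt2 ,$$

where $\mathcal P$ ranges over finite catalogues. The same holds if only linear descriptors are allowed.

***Proof:***
Theorem 1 gives the upper bound. For the lower bound, spread the $q$ models of Theorem 2 evenly. Then $\sigma\le(\lceil n/q\rceil-1)/(n-1)\le1/q$. Let $q\to\infty$ and $\varepsilon\to0$. ∎

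We now take the motion of the memberships into account. Let $S$ be one T-S descriptor closed by a fixed law (2), and assume it is uniformly exponentially stable for admissible memberships. Let $\rho$ be its best level in (4). Its *peak-to-mean gain* is

$$\kappa=\limsup_{T\to\infty}\ \sup\ \frac1T\int_0^T|x|\,dt,\tag{20}$$

where $x(0)=0$ and the inner supremum is over admissible memberships and inputs $|\varphi|\le1$. Constant inputs and the Cauchy-Schwarz inequality give $0<\kappa\le\rho$.

A *copy at time scale* $\tau>0$ is obtained by replacing each $E^j$ by $\tau E^j$ and $\nu$ by $\nu/\tau$. This preserves $\rho$ and $\kappa$. For every equally weighted network of copies, (4) and the small-gain condition thus certify the margin $1/\rho$. For large networks with a fixed finite set of time scales, the best possible improvement is exactly $\rho/\kappa$.

**Theorem 3:**
Consider equally weighted networks of copies of $S$, and let $\varepsilon>0$.

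(a) For every finite set of time scales and all large $n$, the margin is at most $(1+\varepsilon)/\kappa$.

(b) There is a finite set of time scales such that, for all large $n$, spreading the copies evenly among them gives a margin of at least $(1-\varepsilon)/\kappa$.

***Proof:***
(a) Take a large $T$, with memberships and an input that nearly attain (20). By approximation, the input may be taken continuous and zero at both ends. Append an interval of length $1/\nu$, on which the input is zero and the memberships return linearly to their initial values. Extend periodically.

The periodic response differs from the zero-state response by an exponentially decaying term, with constants independent of $T$. Its mean norm $\kappa'$ can therefore be made at least $(1-\eta)\kappa$, for any fixed $\eta>0$. This response is Lipschitz, and every copy has it up to a change of frequency. Lemma 3 applies for large $n$, with $p_{i\alpha}=1/(n-1)$ and $\Lambda=\kappa'$.

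(b) Let $\mathcal G$ be the zero-state map of $S$ on $L_2(0,\infty)$, for given admissible memberships. Let $\Pi_\ell$ average a function over each interval $[j\ell,(j+1)\ell)$. The constants $b,\lambda>0$ below are uniform in the memberships.

The state equation gives $\|\frac d{dt}\mathcal G\varphi\|\le b\|\varphi\|$. With $\Phi$ the transition matrix, the adjoint is

$$(\mathcal G^*\psi)(s)=E^v(s)^{-T}\int_s^\infty\Phi(t,s)^T\psi(t)\,dt .$$

It satisfies the same derivative bound, because the derivatives $\dot v^j$ are bounded below and sum to zero. Since $\|(I-\Pi_\ell)f\|\le\ell\|\dot f\|$, we obtain

$$\big\|(I-\Pi_\ell)|\mathcal G\varphi|\big\|\le b\ell\|\varphi\|,\qquad\|\mathcal G(I-\Pi_\ell)\|\le b\ell .\tag{21}$$

Next suppose that $|\varphi|\le f$, where $f=\Pi_\ell f\in L_2$ takes the values $f_j$. Put $x=\mathcal G\varphi$. By (20), the integral of $|x|$ over the $j$-th interval is at most $(\kappa+o(1))\ell f_j+b|x(j\ell)|$ as $\ell\to\infty$. Exponential stability gives

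$$|x(j\ell)|\le b\sum_{j'<j}e^{-\lambda\ell(j-1-j')}f_{j'} .$$

By Young's inequality, $\sum_jf_j|x(j\ell)|=O(\|f\|^2/\ell)$. Hence, uniformly as $\ell\to\infty$,

$$\langle f,|\mathcal G\varphi|\rangle\le(\kappa+o(1))\|f\|^2 .\tag{22}$$

Choose the time scales $\tau_k=N^{-2k}$, $k=1,\dots,q$, with $N$ a large integer. For $0\le m\in L_2$, put $m_k=\Pi_{N^{1-2k}}m$ and $\Delta_k=m_{k+1}-m_k$. The grids are nested, so the $\Delta_k$ are orthogonal and $\sum_k\|\Delta_k\|^2\le\|m\|^2$. This is the usual energy-increment device.

Consider a copy at scale $\tau_k$, with an input $|\varphi|\le m$ and zero-state response $x$. In its own time unit, grids $k$ and $k+1$ have meshes $N$ and $1/N$. The first bound in (21) gives

$$\langle m,|x|\rangle\le\langle m_k,|x|\rangle+\rho\|\Delta_k\|\|m\|+b\|m\|^2/N .$$

The average of $\varphi$ on grid $k+1$ has norm at most $m_{k+1}\le m_k+|\Delta_k|$. Split it as $\varphi'+\varphi''$, with $|\varphi'|\le m_k$ and $|\varphi''|\le|\Delta_k|$. Apply (22) to $\varphi'$, the gain $\rho$ to $\varphi''$, and the second bound in (21) to the rest of $\varphi$. This yields

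$$\langle m,|x|\rangle\le(\kappa+\epsilon_N)\|m\|^2+2\rho\|\Delta_k\|\|m\|,\tag{23}$$

where $\epsilon_N\to0$ as $N\to\infty$.

For a solution of the network, take $m=\frac1n\sum_i|x_i|$ on $[0,t_1]$ and $m=0$ afterwards. The inputs, truncated at $t_1$, satisfy $|\varphi_i|\le\frac{\gamma n}{n-1}m$. For $n\ge q$, each scale carries a fraction at most $2/q$ of the copies. Averaging (23) over the copies, and using causality and the Cauchy-Schwarz inequality, gives

$$\|m\|^2\le\frac{\gamma n}{n-1}\Big(\kappa+\epsilon_N+2\rho\sqrt{2/q}\Big)\|m\|^2+b_0\|m\| .$$

Here $b_0$ bounds the $L_2$ norms of the free responses. For $\gamma\le(1-\varepsilon)/\kappa$ and large $N$, $q$ and $n$, the coefficient of $\|m\|^2$ on the right is below one. Letting $t_1\to\infty$ gives $x\in L_2$. Then $\dot x\in L_2$, so $x\to0$. ∎

For a variable scalar inertia, the loss due to criterion (4) can be bounded explicitly.

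**Corollary 2:**
In Theorem 1, suppose that each model has constant $A,B$ and left vertices $E^j=\beta_jE$ with $1\le\beta_j\le J$. Then

$$\gamma^*\le(\sqrt2+\varepsilon)\sqrt J\,\gamma_H^\nu .$$

For every fixed $\nu>0$, the order $\sqrt J$ is optimal.

***Proof:***
Write $E^v=\beta(t)E$. With a constant gain, the time change $ds=dt/\beta(t)$ gives a linear time-invariant system. Since $ds\le dt\le J\,ds$, we get $\rho^\nu\le\sqrt J\rho^0$. Now apply (9). Optimality follows from (24) below. ∎

## 4 Numerical examples

First take $n=2$, equal weights, and the ideal scalar kernels (13), with $T_1=11$, $T_2=13$ and $M=143\,000$. Their $H_\infty$ norms exceed $0.9864$ and $0.9902$. The small-gain condition therefore certifies at most $\gamma=1.012$.

Inequality (16) holds with $\eta=2.58\cdot10^{-4}$. Without realization error, Step 4 gives the upper-limit inequalities $W\le\sqrt2\gamma U$ and $U\le\gamma(U/\sqrt2+\eta W)$. The loop is thus stable for all time-varying links with $\gamma\le1.413$. The descriptors of Step 3 approach these bounds, at the cost of a high order.

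Next consider $n$ equally weighted scalar descriptors with two left rules and $B=0$:

$$(v_i^1+Jv_i^2)\,\dot x_i=-x_i+\varphi_i,\qquad J\ge1 .$$

For $\gamma<1$, the function $\max_i|x_i|$ decays exponentially. For $\gamma=1$, constant positive links give a nonzero equilibrium. Hence $\gamma^*=1$.

To estimate $\rho^\nu$, apply $\varphi=e^t$ on $[0,T]$ with inertia $1$, so that $x=\sinh t$. Then set $\varphi=0$ and raise the inertia to $J$ in time $1/\nu$. During this transition, $x$ is multiplied by at least $e^{-1/\nu}$. Comparing output and input energies as $T\to\infty$ gives

$$\frac{\gamma^*}{\gamma_H^\nu}=\rho^\nu\ge\frac12\sqrt{1+Je^{-2/\nu}} .\tag{24}$$

Take $J=100$ and the derivative bound $\nu=2$ used in [4]. Criterion (4) with small gain then certifies less than $0.33$, whatever the Lyapunov function, while the true margin is $1$.

## 5 Conclusion

For a finite catalogue of nonsingular descriptors and many weak norm-bounded links, decentralized gain-scheduled feedback can improve on the frozen $H_\infty$ margin by at most $\sqrt2+o(1)$, and this constant is optimal. For large equally weighted networks of time-scaled copies with moving memberships, the best margin is set by the peak-to-mean gain. With variable inertia, the $H_\infty$ criterion itself can lose a factor of order $\sqrt J$.

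The upper bounds do not cover laws that are nonlinear in the state, designs that exploit known link matrices, singular descriptors, or networks with a few strong links. The optimal constant for identical linear subsystems also remains open.
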